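# The weakest magnitude condition for convergence of a projected fixed-point method for the horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kumar et al. proposed a projected fixed-point method of Gauss–Seidel type, with two diagonal parameter matrices, for the horizontal linear complementarity problem. We determine how far its convergence conditions can be weakened. Scale both diagonals to one, and take any open condition that bounds the moduli of the other entries from above and is inherited by block diagonal repetition. If the condition forces column diagonal dominance after a common row scaling, the method converges globally with equal parameter matrices. Otherwise the condition admits a problem with the W-property on which, for every choice of the parameters, the method fails to converge from almost every initial vector near the solution. This solution is also unstable for the modulus-based Jacobi, Gauss–Seidel and SOR methods with relaxation factor in (0, 2]. For bounds on p-norms we find the exact threshold, which is 1/2 for a common bound on row sums. Beyond the threshold, the class contains a copy of every P-matrix linear complementarity problem.

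## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $HLCP(A,B,q)$ asks for $x,y\in\mathbb R^n$ with

$$By-Ax=q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP); see [3]. Problem (1) has exactly one solution for every $q$ if and only if $(A,B)$ has the W-property [11].

Mezzadri and Galligani introduced projected Jacobi and Gauss–Seidel methods for (1) and proved convergence under diagonal dominance assumptions [8]. They later introduced modulus-based splitting methods [9] and studied diagonal dominance of column representative matrices [10]. Further conditions for $H_+$-matrices are in [13], and an iteration that solves a system with $B$ at each step is analysed in [7]. Kumar et al. [6] proposed two projected fixed-point methods with positive diagonal parameter matrices $\phi_1,\phi_2$, and gave sufficient conditions for their convergence when $A,B$ are $H_+$-matrices.

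One may hope that a good choice of $\phi_1,\phi_2$ makes much weaker conditions sufficient, provided that the W-property holds. For the LCP there is reason for this hope. By a theorem of Fisher and Fuller [4], suitable parameters make any strictly complementary solution of a P-matrix problem locally attracting (Remark 3.1).

We show that the horizontal problem behaves differently. Among the magnitude conditions of Definition 2.3, column diagonal dominance after a common row scaling is the weakest under which the Gauss–Seidel type method of [6] can be made to converge. This holds even if the W-property is assumed separately, the parameters may depend on $A,B,q$, and only local convergence is required.

The closest precedent known to us is Varga's characterization of H-matrices by the convergence of relaxation methods on all equimodular linear systems [12]. Its necessity part may use singular matrices. Our counterexamples must keep the W-property and defeat all diagonal parameters at once.

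Sect. 2 contains the definitions and the methods. The main results are proved in Sect. 3. Sect. 4 gives two exact examples, one of which shows that Theorem 3.5 and Corollary 1 of [6] need further hypotheses.

## 2 Preliminaries

Inequalities and $|\cdot|$ are entrywise, $\rho$ is the spectral radius and $z_\pm=\max(0,\pm z)$. We write $e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, $\otimes$ for the Kronecker product and $\oplus$ for the block diagonal sum. A *selector* is a diagonal matrix with diagonal entries in $\{0,1\}$. We use the Perron–Frobenius theorem freely [2].

The methods of [6] involve $A,B$ only through $A\phi_1,B\phi_2$. Dividing each column by its positive diagonal entry therefore only renames the parameters. We call $(A,B)$ *normalized* if both matrices have unit diagonal, and then write

$$A=I-E,\qquad B=I-F.$$

The strictly lower triangular parts of $E,F$ are $L_A,L_B$. Here $A$ is an $H_+$-matrix exactly when $\rho(|E|)<1$, and likewise for $B$.

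**Definition 2.1** [11] The *column representatives* of $(A,B)$ are the matrices $AD+B(I-D)$, where $D$ is a selector. The pair has the *W-property* if their determinants are all positive or all negative.

**Definition 2.2** A normalized pair is *jointly column dominant* if $d^T|E|<d^T$ and $d^T|F|<d^T$ for some $d>0$.

The hypotheses of [6, Theorem 3.3] give $|F|\le|E|$ and $\rho(|E|)<1$, so they imply joint column dominance.

**Definition 2.3** A *magnitude class* is a set $\mathcal C$ of normalized pairs, of arbitrary orders, with the following properties.

- (C1) If $(I-E,I-F)\in\mathcal C$, $|\tilde E|\le|E|$ and $|\tilde F|\le|F|$, then $(I-\tilde E,I-\tilde F)\in\mathcal C$.
- (C2) If $(A,B)\in\mathcal C$, then $(I_l\otimes A,I_l\otimes B)\in\mathcal C$ for all $l\ge1$.
- (C3) In each order, $\mathcal C$ is open in the set of normalized pairs.

For example, strict upper bounds on the spectral radii or induced $p$-norms of $|E|$, $|F|$, $|E|+|F|$ or $\max(|E|,|F|)$ define magnitude classes. So do unions and finite intersections of these. The normalized pairs of $H_+$-matrices form a magnitude class, as do the jointly column dominant pairs.

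**Lemma 2.1** [11] The following are equivalent.

- (a) $(A,B)$ has the W-property.
- (b) Problem (1) has a unique solution for every $q$.
- (c) If $Ax+By=0$ and $x_jy_j\ge0$ for all $j$, then $x=y=0$.

Condition (c) restates the nonsingularity of $AT+B(I-T)$ for all diagonal $T$ with $0\le T\le I$. The next lemma is known from the theory of positive systems [5]; we include a short proof.

**Lemma 2.2** A normalized pair is jointly column dominant if and only if $\rho(R)<1$ for every column representative $R$ of $(|E|,|F|)$.

*Proof* If $d$ is as in Definition 2.2, then $d^TR<d^T$, so $\rho(R)<1$.

Conversely, choose $R$ for which $d^T=\mathbf 1^T(I-R)^{-1}$ has the largest sum of entries. Then $d>0$ and $d^TR=d^T-\mathbf 1^T$. Suppose that exchanging column $j$ gives a representative $R'$ with $d^TR'e_j>d^TRe_j$. Then $d^T(I-R')=\mathbf 1^T-\gamma e_j^T$ with $\gamma>0$. Multiplying by $(I-R')^{-1}\ge I$ contradicts the choice of $R$. Hence $d^T|E|$ and $d^T|F|$ are both at most $d^T-\mathbf 1^T$. □

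We now state Methods 3.1 and 3.2 of [6] for a normalized pair. If $s$ is the iterate used there, put

$$z=\phi_2s,\qquad \Omega=\phi_1\phi_2^{-1},\qquad x=\Omega z_+,\qquad y=z_-.$$

Thus $\Omega$ is an arbitrary positive diagonal matrix.

**Method 2.1** For a nonsingular splitting matrix $M$,

$$M(z^{k+1}-z^k)=By^k-Ax^k-q.$$

**Method 2.2** (Gauss–Seidel type) Compute $z^{k+1}$ by forward substitution from

$$z^{k+1}-z^k-L_A(x^{k+1}-x^k)=By^k-Ax^k-q.$$

**Definition 2.4** A *relaxation matrix* for $B$ is a lower triangular matrix $M_B$ whose diagonal entries are at least $1/2$ and whose $(i,j)$ entry lies between $0$ and $b_{ij}$ for $i>j$. Relaxation matrices $M_A$ for $A$ are defined in the same way.

This covers every lower triangular H-compatible splitting. It also covers the AOR matrices $(I-\gamma L_B)/\omega$ with $0\le\gamma\le\omega\le2$ and $\omega>0$, hence the Jacobi, Gauss–Seidel and SOR splittings. Up to a diagonal change of variable, the modulus-based method of [9] is

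$$(M_A\Omega+M_B)z^{k+1}=\big((M_A-A)\Omega+M_B-B\big)z^k+(B-A\Omega)|z^k|-2q .$$

This is Method 2.1 with $M=(M_A\Omega+M_B)/2$.

A fixed point is *unstable* if it has a neighbourhood that the iteration leaves from initial vectors arbitrarily close to it.

**Lemma 2.3** Let $(x^*,y^*)$ solve (1) with $x^*+y^*>0$, and let $D$ select the support of $x^*$. Put $\Delta=\Omega^{-1}D+I-D$ and $w=x-y$. Near $z^*=\Omega^{-1}x^*-y^*$ the two methods read

$$w^{k+1}-w^*=J(w^k-w^*),\qquad J=I-G^{-1}\big(AD+B(I-D)\big), \tag{2}$$

where $G=M\Delta$ for Method 2.1 and $G=\Delta-L_AD$ for Method 2.2. If $\rho(J)>1$, then $z^*$ is unstable.

*Proof* One step is a continuous map fixing $z^*$. Near $z^*$ we have $x=Dw$, $y=-(I-D)w$ and $z=\Delta w$, which gives (2). Let $\psi\ne0$ satisfy $\psi^TJ=\lambda\psi^T$ with $|\lambda|>1$. An orbit that stays near $z^*$ must have $\psi^T(w^0-w^*)=0$. □

## 3 Main results

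We begin with the easy direction. It is the counterpart for Method 2.2 of the diagonal dominance results of [8].

**Theorem 3.1** Suppose $(A,B)$ is jointly column dominant. Then it has the W-property, and Method 2.2 with $\Omega=I$ converges linearly to the solution for every $q$ and every initial vector.

*Proof* Choose $d>0$ and $\gamma\in(0,1)$ with $d^T|E|\le\gamma d^T$ and $d^T|F|\le\gamma d^T$. Every column representative has the form $I-R$ with $\rho(R)\le\gamma$, so its determinant is positive.

Let $\xi^k=|x^k-x^*|$ and $\zeta^k=|y^k-y^*|$. Then $\xi^k+\zeta^k=|z^k-z^*|$. The method is $z^{k+1}=L_Ax^{k+1}+(E-L_A)x^k-Fy^k-q$, so

$$\xi^{k+1}+\zeta^{k+1}-|L_A|\xi^{k+1}\le|E|\xi^k+|F|\zeta^k-|L_A|\xi^k .$$

Put $V_k=d^T(\xi^k+\zeta^k-|L_A|\xi^k)$. Then $V_{k+1}\le\gamma V_k$ and $V_k\ge(1-\gamma)d^T|z^k-z^*|$. □

For the converse we replace each unknown of a given problem by a group of unknowns, coupled through a nonnegative matrix of spectral radius one. The next lemma shows that such a group behaves exactly like one complementary pair of variables.

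**Lemma 3.1** Let $X\ge0$ be irreducible of order $m\ge2$, with zero diagonal and $\rho(X)=1$. Let $u,v>0$ satisfy $u^TX=u^T$, $Xv=v$ and $u_1=v_m=1$. For $A_0,B_0\in\mathbb R^{l\times l}$ put

$$C=I_l\otimes(I-X)+A_0\otimes e_1e_m^T,\qquad C'=I+(B_0-I)\otimes e_1u^T. \tag{3}$$

- (a) $(C,C')$ has the W-property if and only if $(A_0,B_0)$ has it.
- (b) The solutions of $HLCP(C,C',q_0\otimes e_1)$ are exactly the pairs $(\xi\otimes v,\zeta\otimes e_1)$ for which $(\xi,\zeta)$ solves $HLCP(A_0,B_0,q_0)$.

*Proof* Direct multiplication gives

$$C(\xi\otimes v)=A_0\xi\otimes e_1,\qquad C'(\zeta\otimes e_1)=B_0\zeta\otimes e_1, \tag{4}$$

$$(I\otimes u^T)C=A_0\otimes e_m^T,\qquad (I\otimes u^T)C'=B_0\otimes u^T. \tag{5}$$

By (4) and Lemma 2.1, the W-property of $(C,C')$ implies that of $(A_0,B_0)$. Also by (4), the pairs listed in (b) are solutions.

For the converse statements, split $x,y$ into blocks $x_i,y_i\in\mathbb R^m$, and put $\xi_i=e_m^Tx_i$ and $\zeta_i=u^Ty_i$.

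(a) Suppose $(A_0,B_0)$ has the W-property. Let $Cx+C'y=0$, where corresponding entries of $x,y$ have nonnegative products. By (5), $A_0\xi+B_0\zeta=0$. The $i$th block equation then becomes

$$(I-X)x_i+y_i=\zeta_ie_1.$$

Write $x_i=T(x_i+y_i)$ with $T$ diagonal and $0\le T\le I$.

*Case (1): $T\ne I$.* Then $\rho(XT)<1$ by irreducibility, and $x_i+y_i=\zeta_i(I-XT)^{-1}e_1$ with $(I-XT)^{-1}\ge0$.

*Case (2): $T=I$.* Then $y_i=0$, $\zeta_i=0$ and $x_i=\xi_iv$.

In both cases $\xi_i\zeta_i\ge0$, and $\xi_i=\zeta_i=0$ implies $x_i=y_i=0$. Lemma 2.1 gives $\xi=\zeta=0$, hence $x=y=0$.

(b) Let $(x,y)$ be a solution. By (5), $B_0\zeta-A_0\xi=q_0$, and then $y_i=x_i-Xx_i+\zeta_ie_1$. For $j\ne1$ this gives $(y_i)_j\le(x_i)_j$, so $(y_i)_j=0$ by complementarity. Hence $y_i=\zeta_ie_1$ and $x_i=\xi_iv$. Complementarity in the first position gives $\xi_i\zeta_i=0$. □

We apply the lemma, with $\delta,\eta>0$, to

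$$A_0=\eta\begin{pmatrix}-\delta&-1\\1&-\delta\end{pmatrix},\qquad B_0=\begin{pmatrix}1&-2\delta\\2\delta&1\end{pmatrix}. \tag{6}$$

The four representatives have determinants $\eta^2(1+\delta^2)$, $\eta\delta$, $\eta\delta$ and $1+4\delta^2$. Thus the pair has the W-property although $A_0$ has a negative diagonal. This is impossible when $B_0=I$.

We choose $X$ as follows. Let $R\ge0$ be irreducible of order $N\ge2$, with zero diagonal and $\rho(R)\ge1$, and let $0<\varepsilon<1$. Let $X$ have order $m=3N$ and trailing $N\times N$ block $\theta R$. Its only other nonzero entries are

$$X_{j,j+1}=\varepsilon\quad(1\le j\le2N),\qquad X_{2N+1,1}=\varepsilon. \tag{7}$$

Its spectral radius is $\varepsilon$ for $\theta=0$ and exceeds $1$ for $\theta=1$. Fix $\theta\in(0,1)$ with $\rho(X)=1$. Then $X$ is irreducible and $\rho(\theta R)<1$.

**Lemma 3.2** Fix this $X$ and $\delta>0$, and define $C$ by (3) and (6). For all sufficiently small $\eta>0$ we have $\rho(I-G^{-1}C)>1$ for every lower triangular $G$ such that

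- (i) each entry of $G$ below the diagonal lies between $0$ and the corresponding entry of $C$;
- (ii) the diagonal of $G$ is positive, and is at least $1/4$ in the first $2N$ positions of each of the two blocks.

*Proof* Let $G_1,G_2$ be the diagonal blocks of $G$. Their off-diagonal entries are bounded independently of $\eta$. The lower left block of $G$ is $\mu\eta e_1e_m^T$ with $0\le\mu\le1$. Put

$$f_i(t)=\det(tG_i+I-X),\qquad r_i(t)=e_m^T\operatorname{adj}(tG_i+I-X)e_1,\qquad g_i=f_i-\eta\delta r_i .$$

The determinant formula for a rank two update gives

$$\chi(t):=\det(tG+C)=g_1(t)g_2(t)+\eta^2(1+\mu t)r_1(t)r_2(t). \tag{8}$$

We have $\operatorname{adj}(I-X)=c\,vu^T$ with $c>0$. Hence $f_i(0)=0$, $f_i'(0)=c\,u^TG_iv$ and $r_i(0)=c$. It follows that

$$\chi(0)=\eta^2(1+\delta^2)c^2, \tag{9}$$

$$\chi'(0)=-\eta\delta c^2u^T(G_1+G_2)v+\eta^2\big[(1+\delta^2)c\,(r_1'(0)+r_2'(0))+\mu c^2\big]. \tag{10}$$

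Suppose the lemma is false. Then there are a sequence $\eta\to0$ and corresponding matrices $G$ for which all roots of $\chi$ lie in the disc $|1+t|\le1$. This disc lies in the closed left half-plane, and $\chi$ has leading coefficient $\det G>0$. So all coefficients of $\chi$ are nonnegative.

*Step 1: the matrices $G$ are bounded.* Let $\tau=\operatorname{tr}G$. Each $r_i'(0)$ is a fixed linear function of the entries of $G_i$. Since $u,v>0$, the inequality $\chi'(0)\ge0$ and (10) give

$$c_1\tau-c_2\le u^T(G_1+G_2)v\le c_3\eta(1+\tau),$$

with positive constants independent of $\eta$ and $G$. So $\tau$ is bounded. Pass to a subsequence on which $G_i\to\bar G_i$, and let $\bar f_i$ be the limit of $f_i$. Then $\chi\to\bar f_1\bar f_2$ coefficientwise.

*Step 2: the limits $\bar G_i$ are nonsingular.* In the expansion of the determinant $\bar f_i$, a nonzero term either fixes all of the first $2N$ indices or contains the whole cycle (7). Therefore

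$$\bar f_i(t)=h_0(t)\prod_{j=1}^{2N}\big(1+t(\bar G_i)_{jj}\big)+h_1(t),$$

where $h_0(0)=\det(I-\theta R)>0$ and $\deg h_1\le N$. By (ii) the first term has degree at least $2N$, so $\bar f_i\not\equiv0$.

The roots of $\chi$ have modulus at most $2$, so its coefficients are bounded by a constant times $\det G$. As $\chi$ has a nonzero limit, $\det\bar G_1\det\bar G_2>0$. No degree drops in the limit, and hence all roots of $\bar f_1$ lie in the disc.

*Step 3: a contradiction.* The polynomial $g_1$ has degree $m$, leading coefficient $\det G_1>0$ and value $-\eta\delta c<0$ at zero. So it has a root $t_\eta>0$. Since $g_1\to\bar f_1$ without loss of degree and $\bar f_1$ has no positive root, $t_\eta\to0$.

The coefficients of $\chi$ are nonnegative, so $\chi(t_\eta)\ge\chi(0)$. By (8) and (9),

$$(1+\mu t_\eta)\,r_1(t_\eta)\,r_2(t_\eta)\ge(1+\delta^2)c^2.$$

The left side tends to $c^2$, which is a contradiction. □

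We can now prove the main result.

**Theorem 3.2** Let $\mathcal C$ be a magnitude class containing a pair that is not jointly column dominant. Then $\mathcal C$ contains a pair $(\hat A,\hat B)$ with the W-property and with $\hat a_{ij}\hat b_{ij}\ge0$ for all $i,j$, and there is a vector $\hat q$, such that the following hold for every positive diagonal $\Omega$.

1. The solution $z^*$ is unstable for Method 2.2. It is also unstable for Method 2.1 with $M=M_{\hat B}$ or $M=(M_{\hat A}\Omega+M_{\hat B})/2$, for all relaxation matrices $M_{\hat A},M_{\hat B}$.
2. Method 2.2 does not converge for almost every $z^0$ with $\|z^0-z^*\|_\infty<1$.

*Proof* *Step 1: choice of constants.* Take a pair $(I-E^\circ,I-F^\circ)\in\mathcal C$ that is not jointly column dominant. Its order $N$ is at least $2$. By (C1) and (C3) we may replace the entries of $E^\circ,F^\circ$ by their moduli and increase the off-diagonal ones slightly, so that these are all positive. By Lemma 2.2 there is a selector $D^\circ$ such that

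$$R=E^\circ D^\circ+F^\circ(I-D^\circ)$$

has $\rho(R)\ge1$. This matrix is irreducible.

Put $n=7N$ and $\hat n=n+2n(n+1)$, which is a multiple of $N$. By (C1)–(C3) there is $\varepsilon\in(0,1)$ such that $\mathcal C$ contains every normalized pair of order $\hat n$ with

$$|E|\le I\otimes E^\circ+\varepsilon\mathbf 1\mathbf 1^T,\qquad |F|\le I\otimes F^\circ+\varepsilon\mathbf 1\mathbf 1^T. \tag{11}$$

Build $X$ from $R$ and $\varepsilon$ as in (7). Choose $\delta\in(0,1)$ with $2\delta\max_ju_j\le\varepsilon^2$, and then $\eta\le\varepsilon$ small enough for Lemma 3.2. Let $(C,C')$ be given by (3) and (6). This pair has order $6N$, and has the W-property by Lemma 3.1.

*Step 2: a pair of order $n$.* Pad $I_2\otimes e_1$ with zero columns to obtain $P\in\mathbb R^{6N\times N}$. Pad $(B_0-I)\otimes u^T$ with zero rows to obtain $Q\in\mathbb R^{N\times6N}$. Then $C'=I+PQ$. Put

$$K=\begin{pmatrix}I_N&0\\-\varepsilon P&C\end{pmatrix},\qquad K'=\begin{pmatrix}I_N&\varepsilon^{-1}Q\\-\varepsilon P&I\end{pmatrix}.$$

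In any column representative of $(K,K')$, the Schur complement of $I_N$ is a column representative of $(C,C')$. So $(K,K')$ has the W-property.

Let $D=0_N\oplus(0_{2N}\oplus D^\circ)\oplus(0_{2N}\oplus D^\circ)$ and

$$A=KD+K'(I-D),\qquad B=K'D+K(I-D).$$

This normalized pair has the same representatives as $(K,K')$, so it has the W-property. It also satisfies $a_{ij}b_{ij}\ge0$. The fourth and seventh diagonal $N\times N$ blocks of $E$ equal $\theta RD^\circ\le E^\circ$, and those of $F$ equal $\theta R(I-D^\circ)\le F^\circ$. All other entries of $E,F$ have modulus at most $\varepsilon$.

Let $x^*=D\mathbf 1$, $y^*=(I-D)\mathbf 1$ and $q=By^*-Ax^*$. The representative in (2) is then $K$.

*Step 3: instability.* For each method in the statement, the matrix $G$ in (2) is lower triangular. Its $j$th column is as follows, where $\omega_j=\Omega_{jj}$.

| Method | $D_{jj}=1$ | $D_{jj}=0$ |
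|---|---|---|
| 2.2 | $\omega_j^{-1}e_j-L_Ae_j$ | $e_j$ |
| 2.1, $M=M_B$ | $\omega_j^{-1}M_Be_j$ | $M_Be_j$ |
| 2.1, $M=(M_A\Omega+M_B)/2$ | $(M_A+\omega_j^{-1}M_B)e_j/2$ | $(\omega_jM_A+M_B)e_j/2$ |

For $j>N$, column $j$ of $K'$ vanishes below the diagonal. This column belongs to $B$ if $D_{jj}=1$ and to $A$ if $D_{jj}=0$. Hence $\omega_j$ affects only the diagonal of $G$ for $j>N$, and the trailing $6N\times6N$ block of $G$ satisfies (i) and (ii) of Lemma 3.2. Since $G$ and $K$ are block lower triangular, $J=I-G^{-1}K$ has $\rho(J)>1$.

*Step 4: the final pair.* Instability alone does not prevent an orbit from landing exactly on the stable subspace. We add further unknowns to exclude this for almost every orbit.

Let $\mathbb F_0$ be the countable field generated by $\varepsilon$ and the entries of $A,B$. Choose numbers $\nu_{ij}\in(0,\varepsilon)$, for $1\le i\le n$ and $1\le j\le n+1$, that are algebraically independent over $\mathbb F_0$. Put

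$$Y=\bigoplus_{i,j}\begin{pmatrix}0&\nu_{ij}\\\nu_{ij}&0\end{pmatrix},\qquad \hat A=\begin{pmatrix}A&0\\0&I\end{pmatrix},\qquad \hat B=\begin{pmatrix}B&-\varepsilon H\\0&I-Y\end{pmatrix},$$

where the two columns of $H$ belonging to block $(i,j)$ are $e_i$ and $0$.

This pair satisfies (11) and the sign condition. Its representatives are block triangular, and each new $2\times2$ block has determinant $1$ or $1-\nu_{ij}^2$. So it has the W-property. Extend $x^*$ by zeros and $y^*$ by ones, and let $\hat q$ be the corresponding right-hand side.

The iteration matrices in (2) are block upper triangular, with leading blocks as in Step 3. Lemma 2.3 now proves assertion 1.

*Step 5: non-convergence.* Fix $\Omega$, and run Method 2.2 with $\|z^0-z^*\|_\infty<1$. Write the last $\hat n-n$ components of $z^k$ as $-\mathbf 1-\sigma^k$. They stay negative and satisfy $\sigma^{k+1}=Y\sigma^k$. Thus

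$$(H\sigma^k)_i=\sum_j\big(\sigma_{ij}^+\,\nu_{ij}^k+\sigma_{ij}^-\,(-\nu_{ij})^k\big),$$

where the numbers $\sigma_{ij}^\pm$ are linear coordinates for $\sigma^0$. The first $n$ components follow Method 2.2 for $(A,B)$, with right-hand side $q+\varepsilon H\sigma^k$ at step $k$. From now on $w^k$, $G$ and $J$ refer to these components.

Let $\mathbb F$ be the algebraic closure in $\mathbb C$ of $\mathbb F_0(\omega_1,\dots,\omega_n)$. By Step 3 there are $\lambda\in\mathbb F$ and $0\ne\psi\in\mathbb F^n$ with $\psi^TJ=\lambda\psi^T$ and $|\lambda|>1$. Choose $i$ with $\psi^TG^{-1}e_i\ne0$. The field $\mathbb F$ has transcendence degree at most $n$ over $\mathbb F_0$. So we can choose $j$ such that $\nu=\nu_{ij}$ is transcendental over $\mathbb F$.

Suppose the orbit converges. Its limit is a fixed point, hence equals $z^*$. For all $k$ from some $k_0$ on,

$$w^{k+1}-w^*=J(w^k-w^*)-\varepsilon G^{-1}H\sigma^k.$$

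Since the orbit is bounded and $|\lambda|>1$,

$$\psi^T(w^{k_0}-w^*)-\varepsilon\sum_{k\ge k_0}\lambda^{k_0-k-1}\psi^TG^{-1}H\sigma^k=0. \tag{12}$$

Fix $k_0$ and the sign patterns of $z^0,\dots,z^{k_0}$. There are countably many such choices. For each choice, $w^{k_0}$ is an affine function, with coefficients in $\mathbb F$, of the first $n$ components of $z^0$ and of $H\sigma^0,\dots,H\sigma^{k_0-1}$. So (12) is an affine equation in $z^0$. In it the coefficient of $\sigma_{ij}^+$ is

$$\pi(\nu)-\varepsilon\,(\psi^TG^{-1}e_i)\,\frac{\nu^{k_0}}{\lambda-\nu},$$

where $\pi$ is a polynomial over $\mathbb F$. This rational function over $\mathbb F$ has a pole at $\lambda$, so it is not identically zero. Hence it does not vanish at the transcendental number $\nu$.

The initial vectors of convergent orbits therefore lie in countably many proper affine subspaces. This proves assertion 2. □

**Theorem 3.3** For a magnitude class $\mathcal C$ the following are equivalent.

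- (a) Every pair in $\mathcal C$ is jointly column dominant.
- (b) For every pair in $\mathcal C$ and every $q$, the solution is unique and Method 2.2 with $\Omega=I$ converges to it from every initial vector.
- (c) For every pair in $\mathcal C$ with the W-property and every $q$, some $\Omega$ makes Method 2.2 converge to the solution from all sufficiently close initial vectors.

*Proof* Theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c). Theorem 3.2 shows that (c) implies (a). □

The theorem gives exact numerical thresholds. For $1<p\le\infty$ and $0<\alpha,\beta\le1$, let $\mathcal C_p(\alpha,\beta)$ be the magnitude class defined by

$$\big\||E|\big\|_p<\alpha,\qquad \big\||F|\big\|_p<\beta.$$

Its members are pairs of $H_+$-matrices. Let $1/p+1/p'=1$.

**Corollary 1** The statements of Theorem 3.3 hold for $\mathcal C_p(\alpha,\beta)$ if and only if

$$\alpha^{p'}+\beta^{p'}\le1.$$

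For $\alpha=\beta$ the threshold is $1/2$ for row sums and $1/\sqrt2$ for spectral norms.

*Proof* By Hölder's inequality, a representative $R=|E|D+|F|(I-D)$ satisfies

$$\|Rw\|_p\le\big\||E|\big\|_p\|Dw\|_p+\big\||F|\big\|_p\|(I-D)w\|_p\le\Big(\big\||E|\big\|_p^{p'}+\big\||F|\big\|_p^{p'}\Big)^{1/p'}\|w\|_p.$$

If $\alpha^{p'}+\beta^{p'}\le1$, then $\rho(R)<1$, and Lemma 2.2 gives (a).

Otherwise there is a positive rational vector $h\in\mathbb R^2$ with $\|h\|_p\le1$ and $\alpha h_1+\beta h_2>1$. Choose positive rational numbers $a<\alpha$ and $b<\beta$ with $ah_1+bh_2=1$. Put

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}ah_1&bh_1\\ah_2&bh_2\end{pmatrix},\qquad D_X=\operatorname{diag}(1,0,1,0). \tag{13}$$

Then $\rho(X)=1$, $\|XD_X\|_p\le a$ and $\|X(I-D_X)\|_p\le b$. The pair with $E=XD_X$ and $F=X(I-D_X)$ lies in the class. By Lemma 2.2 it is not jointly column dominant. □

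The next result shows that the same threshold matters for every algorithm.

**Theorem 3.4** Fix $p,\alpha,\beta$ as above with $\alpha^{p'}+\beta^{p'}>1$. Every rational LCP of order $l$, with matrix $S$, can be transformed in polynomial time into an HLCP of order $4l$ whose pair lies in $\mathcal C_p(\alpha,\beta)$. The transformation adds $O(l)$ nonzero entries, and the solutions of the two problems correspond one to one. The new pair has the W-property if and only if $S$ is a P-matrix.

*Proof* Write the LCP as $HLCP(S,I,q_0)$ and take $X,D_X$ from (13). Fix a rational $\eta_0\in(0,\beta-b)$ and let $\eta=\eta_0/(1+\sum|s_{ij}|)$. Apply Lemma 3.1 with $A_0=\eta S$ and $B_0=I$, so that $C'=I$. With $D=I_l\otimes D_X$ and $\Sigma=2D-I$, put

$$A=\Sigma(CD+I-D)\Sigma,\qquad B=\Sigma\big(D+C(I-D)\big)\Sigma.$$

Then $\big\||E|\big\|_p\le a<\alpha$ and $\big\||F|\big\|_p\le b+\eta_0<\beta$. The representatives of $(A,B)$ are similar to those of $(C,I)$. So Lemma 3.1(a) gives the assertion about the W-property.

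The exchange $\tilde x=Dx+(I-D)y$, $\tilde y=Dy+(I-D)x$ preserves nonnegativity and complementarity, and

$$B\tilde y-A\tilde x=\Sigma(y-Cx).$$

By Lemma 3.1(b), the solutions of $HLCP(A,B,\Sigma(q_0\otimes e_1))$ correspond one to one to the solutions $(\eta\xi,\zeta)$ of the LCP. □

Thus, beyond the threshold, solving the problems with the W-property is as hard as solving the general P-matrix LCP.

**Remark 3.1** Some restriction on $M$ is necessary in Theorem 3.2. The Fisher–Fuller theorem [1], [4] states that a real matrix with positive leading principal minors has positive eigenvalues after left multiplication by a suitable positive diagonal matrix.

Suppose $(A,B)$ has the W-property, so that $B^{-1}A$ is a P-matrix. Let $\mathcal S$ be the support of $x^*$ in Lemma 2.3. For $M=B$, the nonzero eigenvalues of $J$ are eigenvalues of $I-\Omega_{\mathcal{SS}}(B^{-1}A)_{\mathcal{SS}}$. A small multiple of a Fisher–Fuller matrix therefore gives $\rho(J)<1$.

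If $B=I$, the same choice works for Method 2.2, because $L_A$ contributes only at second order in $\Omega$. So the instability in Theorem 3.2 cannot occur at a strictly complementary solution of a P-matrix LCP.

## 4 Numerical examples

The pair in Theorem 3.2 is large and is obtained by an existence argument. The following small examples have rational data and are verified exactly.

**Example 1** Take (13) with $a=b=1/2$ and $h=\mathbf 1$, so that $u=v=\mathbf 1$. Define $C,C'$ by (3) and (6) with $\delta=1/100$ and $\eta=1/250$. With $D=I_2\otimes D_X$, put

$$A=CD+C'(I-D),\qquad B=C'D+C(I-D),\qquad q=B(I-D)\mathbf 1-AD\mathbf 1.$$

These $8\times8$ matrices have unit diagonal, and all row sums of $|E|$ and $|F|$ are below $0.55$. The pair has the W-property by Lemma 3.1. The representative in (2) is $C$, and multiplication confirms that

$$C^{-1}=A_0^{-1}\otimes\mathbf 1\mathbf 1^T+I_2\otimes\begin{pmatrix}0&-1&-1/2&-3/2\\0&1&1/2&-1/2\\0&0&1&-1\\0&0&0&0\end{pmatrix}.$$

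Both diagonal entries of $A_0^{-1}$ equal $-\kappa$, where $\kappa=\delta/(\eta(1+\delta^2))=25000/10001>2$.

For Method 2.2 we have $G=\Delta-I_2\otimes\frac12(e_3+e_4)e_1^T$. Hence, for every $\Omega$,

$$\operatorname{tr}(C^{-1}G)=-\kappa(\omega_1^{-1}+\omega_5^{-1})-(\kappa-1)(\omega_3^{-1}+\omega_7^{-1})-2(\kappa-2)<0.$$

The diagonal of $C^{-1}$ is negative. So the trace is also negative for Method 2.1 with any positive diagonal $M$.

The eigenvalues of $C^{-1}G$ are the numbers $1/(1-\lambda)$, where $\lambda$ is an eigenvalue of $J$. Such a number has real part at least $1/2$ when $|\lambda|\le1$. Thus $\rho(J)>1$, and the solution is unstable for all these parameter choices. The argument uses finitely many strict inequalities, so it survives small changes in the off-diagonal entries of $A$ and $B$.

**Example 2** Let

$$A=\begin{pmatrix}1&-2\\0&1\end{pmatrix},\quad B=\begin{pmatrix}1&-1/2\\1&1\end{pmatrix},\quad q=\begin{pmatrix}3\\0\end{pmatrix},\quad \phi_1=\tfrac12I,\quad \phi_2=I.$$

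Both matrices are $H_+$-matrices, and the representatives have determinants $1$, $1$, $3$ and $3/2$. The $(1,2)$ entries of $E\phi_1$ and $F\phi_2$ are $1$ and $1/2$, and $\phi_2\phi_1^{-1}=2I$. So the stated hypotheses of Theorem 3.5 and Corollary 1 of [6] hold.

The fixed point is $z^*=(-1,2)^T$. While $\xi=z-z^*$ satisfies $\|\xi\|_\infty<1$, Method 2.2 acts by

$$(\xi_1,\xi_2)\mapsto(\xi_2,\,-\xi_1+\xi_2/2).$$

This map preserves $\xi_1^2-\xi_1\xi_2/2+\xi_2^2$, which is at least $\frac{15}{16}\|\xi\|_\infty^2$. From $z^0=(-1/2,2)^T$ this quantity equals $1/4$ at every step, so the method does not converge.

The proof of [6, Theorem 3.5] cancels all off-diagonal entries of $B$, whereas its hypothesis controls only those above the diagonal.

## 5 Conclusion

Joint column dominance is the weakest magnitude condition under which the Gauss–Seidel type method of [6] can be made to converge, even when the W-property is assumed and the parameters are chosen freely. For norm bounds the threshold is $\alpha^{p'}+\beta^{p'}=1$, and beyond it the class contains a copy of every P-matrix LCP. For Method 2.1 and the modulus-based methods with relaxation splittings we have proved instability, but not the almost everywhere non-convergence obtained for Method 2.2. The results concern classes rather than individual pairs, and conditions that use symmetry or finer sign information lie outside their scope.
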